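# Efficient flats of cone pseudolinear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Martein proved that if a componentwise pseudolinear function on $\Re^n$ has a Pareto efficient point, then all points are efficient. We determine how far this theorem extends to their class of $(C^0,C^0)$-pseudolinear functions $F:\Re^n\to\Re^s$, where $C$ is a closed, convex and pointed cone with nonempty interior. Every efficient point of the unconstrained problem lies on an affine subspace of efficient points of codimension at most $\min\{n,(s-1)(s-2)/2\}$. For all $n,s\ge 3$ and every such cone, we construct a smooth function of the class whose efficient set is nonempty, open, and contains no affine subspace of smaller codimension.

**Key Words** Efficient points, pseudolinearity with respect to a cone, disjoint affine subspaces, visibility.

**AMS subject classifications** 90C29, 26B25, 52C17

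## 1 Introduction

A nonconstant pseudolinear function on the whole space has parallel hyperplanes as its level sets. From this fact Cambini and Martein [3, Theorems 2.2 and 4.3] deduced that the Pareto efficient set of a componentwise pseudolinear function on $\Re^n$ is either empty or all of $\Re^n$. In the same report they introduced pseudolinearity with respect to a cone, in order to extend the optimality conditions of Chew and Choo [5]. Their dichotomy, however, concerns only the componentwise case. The scalar theorem has been generalized to pseudoaffine maps in [2], but we know of no counterpart of the dichotomy for the cone class.

We measure what survives by the size of the *flats* (nonempty affine subspaces) contained in the efficient set. For $n$ variables and $s$ criteria, set

$$\kappa=\min\Big\{n,\ \frac{(s-1)(s-2)}{2}\Big\}.$$

For a $(C^0,C^0)$-pseudolinear function on $\Re^n$, every efficient point lies on an efficient flat of codimension at most $\kappa$ (Theorem 2.1). When $s\le2$ this is the dichotomy.

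Our main result, Theorem 4.2, shows that $\kappa$ is exact for all $n,s\ge3$ and every closed, convex and pointed cone with nonempty interior. In the example, no efficient point at all lies on a larger efficient flat. In particular, with three variables and four criteria the efficient set can be nonempty and contain no half-line.

The proof of the upper bound is an affine version of the folklore argument that an unambiguous $k$-DNF formula has a CNF of width at most $k^2$. Boolean examples of nearly quadratic width are given in [1]; see [10] for the optimal order. They concern coordinate subcubes through a worst point. We need arbitrary real flats, all points and the exact constant, and our construction is different. It uses the random tournaments of Erdős [6] and the dense forests of Solomon and Weiss [11].

## 2 Pseudolinearity on the whole space revisited

In this section we establish the properties of the efficient set which hold for every function of the class.

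Throughout, $C\subset\Re^s$ is a closed, convex and pointed cone with nonempty interior, $C^0=C\setminus\{0\}$, and $|\cdot|$ is the Euclidean norm. Smooth means infinitely differentiable. We recall Definition 4.5 of [3].

**Definition 2.1** *A differentiable function $F:\Re^n\to\Re^s$ is $(C^0,C^0)$-pseudolinear if, for all $x,y\in\Re^n$,*

$$F(y)-F(x)\in C^0\iff F'(x)(y-x)\in C^0,$$

*and the same equivalence holds with $-C^0$ in place of $C^0$.*

In this section $F$ denotes such a function. Write $x\prec y$ when $F(y)-F(x)\in C^0$; this relation is transitive. In terms of the convex cone $K(x)=\{d:F'(x)d\in C^0\}$, the definition reads

$$x\prec y\iff y-x\in K(x)\iff y-x\in K(y).\tag{2.1}$$

A point $x$ is efficient for the maximum (minimum) problem on $\Re^n$ if there is no $y$ with $x\prec y$ ($y\prec x$). By (2.1), both problems have the same efficient set

$$E=\{x:K(x)=\emptyset\}.$$

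For $x\notin E$, set $L(x)=x+\operatorname{span}K(x)$.

**Lemma 2.1** *The following properties hold:*

*i) the distinct flats $L(x)$ form a partition of $\Re^n\setminus E$;*

*ii) each $L(x)$ has positive dimension; it equals $\Re^n$ if $F'(x)$ is onto, and it has codimension at most $s-2$ otherwise.*

**Proof** i) Let $x\prec y$ and $t>0$. If $d\in K(y)$, then $x\prec y+td$, so that $d+(y-x)/t\in K(x)$. If $d\in K(x)$, then $x-td\prec y$, so that $d+(y-x)/t\in K(y)$. Letting $t\to\infty$, we see that $K(x)$ and $K(y)$ have the same closure. Hence they have the same span and the same relative interior.

Now let $x\notin E$ and $z\in L(x)$. Take $d\in\operatorname{ri}K(x)$ and set $y=x+td$. For large $t$ we have $x\prec y$ and

$$y-z=t\big(d+(x-z)/t\big)\in\operatorname{ri}K(x)=\operatorname{ri}K(y).$$

Thus $z\prec y$. Consequently $z\notin E$, the cones $K(z)$ and $K(x)$ have the same span, and $L(z)=L(x)$.

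ii) The cone $K(x)$ contains a vector $d\ne0$. If $F'(x)$ is onto, then $K(x)$ has interior points. Otherwise $\dim\ker F'(x)\ge n-s+1$. Since $d\notin\ker F'(x)$ and $d+\ker F'(x)\subset K(x)$, we get $\dim L(x)\ge n-s+2$. □

**Lemma 2.2** *Let $\mathcal L$ be a family of pairwise disjoint flats of codimension at most $c$ in a finite dimensional affine space $A$, and let $x_0\in A$ belong to none of them. Then some flat through $x_0$, of codimension at most $c(c+1)/2$, meets none of them.*

**Proof** We use induction on $c$. If $\mathcal L$ is empty, as it must be when $c=0$, take $A$. Otherwise choose $L_1\in\mathcal L$ and let $A_1$ be its translate through $x_0$.

Suppose that $L\in\mathcal L$ meets $A_1$. Then $L\neq L_1$, so $L\cap L_1=\emptyset$, and the direction spaces $H,H_1$ of these two flats satisfy $\dim(H+H_1)<\dim A$. The codimension of $L\cap A_1$ in $A_1$ is therefore

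$$\dim(H+H_1)-\dim H\le c-1.$$

The induction hypothesis, applied in $A_1$, gives a flat whose codimension in $A$ is at most $c+c(c-1)/2$. □

**Theorem 2.1** *Every point of $E$ lies on a flat of codimension at most $\kappa$ contained in $E$. In particular, if $s\le2$, then $E=\emptyset$ or $E=\Re^n$.*

**Proof** Apply Lemma 2.2 to the flats of Lemma 2.1, with $c=\max\{0,s-2\}$. □

At efficient points which are not interior to $E$, the bound becomes linear in $s$.

**Theorem 2.2** *If $x_0\in E\setminus\operatorname{int}E$, then $F$ is constant on a flat through $x_0$ of codimension at most $\min\{n-1,s-2\}$. This flat is contained in $E$.*

**Proof** Take $x_k\notin E$ with $x_k\to x_0$, and take $d_k\in K(x_k)$. Since $E\neq\emptyset$, Lemma 2.1 shows that $F'(x_k)$ is not onto. Hence $H_k=\ker F'(x_k)+\Re d_k$ has dimension at least $\max\{1,n-s+2\}$.

We have $F(x_k+v)-F(x_k)\in C\cup(-C)$ for $v\in H_k\setminus\ker F'(x_k)$, and by continuity for all $v\in H_k$. Along a subsequence the $H_k$ have a common dimension and converge to a subspace $H$. Then $F(x_0+v)-F(x_0)\in C\cup(-C)$ for $v\in H$, and the efficiency of $x_0$ forces this difference to vanish. □

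**Example 2.1** Let $C=\Re^s_+$ and $1\le c=s-2<n$. Consider

$$F(x)=\big(x_1,\dots,x_c,\ -x_1-\dots-x_c,\ (x_1^2+\dots+x_c^2)\,x_n\big).$$

Each of the relations $x\prec x+d$ and $d\in K(x)$ means that $d_1=\dots=d_c=0$, $d_n>0$ and $(x_1,\dots,x_c)\neq0$. So $F$ is $(C^0,C^0)$-pseudolinear, and $E$ is a flat of codimension $s-2$.

Theorem 2.1 gives no information when $\kappa=n$. The following property holds in that case too.

**Theorem 2.3** *If $E$ is nonempty, then it is unbounded.*

**Proof** Suppose, after a translation, that $0\in E\subset\operatorname{int}B$, where $B$ is a closed ball centred at $0$. For $x\in\partial B$ we have

$$\operatorname{cl}K(x)=\{d:F(x+d)-F(x)\in C\}.$$

One inclusion follows by continuity. For the other, only the case $F(x+d)=F(x)$ needs an argument. In that case $x+d\notin E$, and any $v\in K(x+d)$ gives $d+tv\in K(x)$ for all $t>0$.

Thus $\Gamma=\{(x,d):x\in\partial B,\ |d|=1,\ d\in\operatorname{cl}K(x)\}$ is compact. The projection $\Gamma\to\partial B$ has contractible fibres, because $\operatorname{cl}K(x)$ is a closed convex cone which is not a subspace. By the Vietoris–Begle theorem [12, Section 6.9], a continuous surjection between compact metric spaces with contractible fibres induces isomorphisms in Čech cohomology. Hence the projection is not null-homotopic.

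Take $\alpha$ with $\alpha^Tz>0$ on $C^0$, and let $x^*$ maximize $\alpha^TF$ on $\partial B$. Choose $p\notin B$ with $x^*\prec p$. For $(x,d)\in\Gamma$ we have $d\ne-x/|x|$, since $0\notin L(x)$. We also have $d\neq-(p-x)/|p-x|$, since otherwise $F(x)-F(p)\in C$. So the three maps $x/|x|$, $d$ and $(p-x)/|p-x|$ from $\Gamma$ to the unit sphere are homotopic. The last is null-homotopic because $p\notin B$, a contradiction. □

**Remark 2.1** Replacing $C^0$ by $\operatorname{int}C$ in Definition 2.1 gives the $(\operatorname{int}C,\operatorname{int}C)$-pseudolinear functions of [3]. The proof of Lemma 2.1 i) applies to them, with open cones $K(x)$. Their weakly efficient set is therefore empty or all of $\Re^n$, for every $s$.

## 3 Disjoint tubes meeting every half-line

To show that Theorem 2.1 is sharp, we first need an extremal configuration for Lemma 2.2.

Let $m\ge2$, and let $V$ be the space of skew-symmetric $m\times m$ matrices with the operator norm. Its dimension is $N=m(m-1)/2$. A *pair* is an element $p=(a,b)$ of $\Re^m\times\Re^m$ with $|a|=1$ and $a^Tb=0$. A *tube* of radius $r>0$ is a set

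$$T(p,r)=\{X\in V:|Xa-b|\le r\}.$$

Since $Xa\in a^\perp$, a tube is a union of parallel flats of codimension $m-1$. For $m=3$ the tubes are the solid circular cylinders of $\Re^3$. The problem of hiding one point behind such cylinders is discussed in [8].

For two pairs set $\langle p,p'\rangle=a'^Tb+a^Tb'$, and let $|a\wedge a'|$ be the sine of the angle between $a$ and $a'$. For $\rho\ge0$ we call $p$ and $p'$ *$\rho$-apart* if

$$|\langle p,p'\rangle|>\rho\,|a\wedge a'|.$$

This is an open condition on $(p,p',\rho)$. For $X\in V$, skew-symmetry gives

$$\langle(a,Xa),p'\rangle=a^T(b'-Xa').\tag{3.1}$$

Moreover $|a'^Ty|\le|y|\,|a\wedge a'|$ for $y\in a^\perp$. Therefore

$$p,p'\text{ are }(r+\rho)\text{-apart and }X\in T(p,r)\ \Longrightarrow\ (a,Xa),p'\text{ are }\rho\text{-apart}.\tag{3.2}$$

In particular, if $p,p'$ are $(r+r')$-apart, then $T(p,r)$ and $T(p',r')$ are disjoint. Indeed, for a common point $X$, two applications of (3.2) would give $\langle(a,Xa),(a',Xa')\rangle\ne0$, contrary to (3.1).

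Consider a finite family $\mathcal T$ of tubes $T_i=T(p_i,r_i)$, with $p_i=(a_i,b_i)$. For a set $I$ of indices and $X\in V$, define the following open subset of the unit sphere:

$$U(X,I)=\{a:\ |a|=1,\ \ |a^T(Xa_i-b_i)|>r_i|a\wedge a_i|\ \ \forall i\in I\}.$$

By (3.1), it consists of the $a$ for which $(a,Xa)$ is $r_i$-apart from $p_i$ for every $i\in I$.

**Definition 3.1** *The finite family $\mathcal T$ is admissible if:*

*a) $p_i$ and $p_{i'}$ are $(r_i+r_{i'})$-apart whenever $i\ne i'$;*

*b) any $m$ or fewer of the vectors $a_i$ are linearly independent;*

*c) $U(X,I)\neq\emptyset$ whenever $|I|\le m$ and $X\notin\bigcup_{i\in I}T_i$.*

We will add tubes in stages. Condition c) ensures that a half-line parallel to several existing tubes can still be intercepted by a new one. Below, measure means normalized measure on the unit sphere.

**Lemma 3.1** *Let $\mathcal T$ be admissible and let $\epsilon>0$. There is $\mu>0$ such that $U(X,I)$ has measure at least $\mu$ whenever $|I|\le m$ and $|Xa_i-b_i|\ge r_i+\epsilon$ for all $i\in I$.*

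**Proof** Otherwise, for some fixed $I$, there is a sequence $X_k$ satisfying the hypothesis along which the measure tends to zero. Set $y_{ik}=X_ka_i-b_i$. Passing to a subsequence, we may assume that $y_{ik}$ converges for $i$ in a subset $I'\subset I$, and that $|y_{ik}|\to\infty$ for $i\in I\setminus I'$.

The linear map $X\mapsto(Xa_i)_{i\in I'}$ has closed range. Hence the limits are $X^*a_i-b_i$ for some $X^*$, which lies outside the tubes indexed by $I'$. By c), the open set $U(X^*,I')$ is nonempty. Each of its points eventually belongs to $U(X_k,I')$, so the measures of the latter sets have a positive lower limit.

An index $i\in I\setminus I'$ removes only points with $|a^Ty_{ik}|\le r_i$, and the measure of this set tends to zero. This is a contradiction. □

The next lemma uses a tournament, that is, an orientation of a complete graph. Disjointness comes from the fact that two players cannot both win all their games, a device also used in the sink function of [4].

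**Lemma 3.2** *Let $\mathcal T$ be admissible, let $Q\subset V$ be a nonempty compact set disjoint from its tubes, and let $R>0$. There are finitely many unit vectors $u_j$ and relatively open sets $O_j\subset u_j^\perp$ such that:*

*i) if $z\in O_j$, then $|z|>R$, and $(u_j,z)$ is $r_i$-apart from every $p_i$ and $0$-apart from every $(u_{j'},z')$ with $j'\neq j$, $z'\in O_{j'}$;*

*ii) for all $X\in Q$ and $Y\in V\setminus\{0\}$ there are $j$ and $t>0$ with $Yu_j\ne0$ and $(X+tY)u_j\in O_j$.*

**Proof** The condition $a\in U(X,I)$ is open in $(X,a)$. By c) and compactness, there are nonempty open subsets $U_1,\dots,U_q$ of the sphere such that every $U(X,I)$ with $X\in Q$, $|I|\le m$ contains one of them. Set $h=2N+m(|\mathcal T|+1)$.

Divide the indices $1,\dots,qk$ into $q$ groups of size $k>h$. For large $k$ there is a tournament on these indices with the following property: for every set $J$ of at most $h$ indices, each group has a member outside $J$ which beats every member of $J$. Indeed, as in [6], a random tournament fails with probability at most

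$$q(qk+1)^h(1-2^{-h})^{k-h},$$

which tends to zero. Fix such a $k$ and such a tournament.

For each $j$ in group $l$ choose $u_j\in U_l$, subject to two requirements:

- any $m$ of the $u_j$ are linearly independent;
- for any $N$ pairwise disjoint two-element sets $\{j,j'\}$, the forms $Y\mapsto u_j^TYu_{j'}$ are linearly independent on $V$.

These requirements say that finitely many determinants do not vanish. Each determinant is a nonzero polynomial, homogeneous in each $u_j$. (For the second requirement, substitute the $N$ couples of distinct standard basis vectors.) So the choice is possible.

Fix $\lambda>\max_Q\|X\|$. Let $W_j$ be the union of the open intervals

$$]\lambda\,\nu!,\ \lambda(\nu+1)![\,,\qquad \nu\ge1,\quad \nu\equiv j\pmod{qk}.$$

For $j'\ne j$, set $D_{jj'}=W_j\cup[0,\lambda[$ if $j$ beats $j'$, and $D_{jj'}=W_j$ otherwise. These sets are open in $[0,\infty[$, and $D_{jj'}\cap D_{j'j}=\emptyset$.

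Let $O_j$ consist of the $z\in u_j^\perp$ such that $|z|>R$, the pair $(u_j,z)$ is $r_i$-apart from every $p_i$, and

$$|u_{j'}^Tz|\in D_{jj'}\quad\text{for all }j'\ne j.\tag{3.3}$$

If $z\in O_j$ and $z'\in O_{j'}$ with $j\ne j'$, then $|u_{j'}^Tz|\neq|u_j^Tz'|$. Hence $u_{j'}^Tz+u_j^Tz'\neq0$, which proves i).

To prove ii), fix $X\in Q$ and $Y\ne0$, and set $I=\{i:Ya_i=0\}$. By b), $|I|<m$. Form a set $J$ from:

- the indices $j$ with $Yu_j=0$, which are fewer than $m$;
- for each $i\notin I$, the indices $j$ with $u_j^TYa_i=0$, which are fewer than $m$;
- the members of a maximal collection of disjoint two-element sets $\{j,j'\}$ with $u_j^TYu_{j'}=0$; there are fewer than $N$ such sets.

Then $|J|\le h$. Choose $l$ with $U_l\subset U(X,I)$, and choose $j\notin J$ in group $l$ which beats all of $J$. Set $z(t)=(X+tY)u_j$.

We have $Yu_j\ne0$, so $|z(t)|>R$ for large $t$. By (3.1),

$$\langle(u_j,z(t)),p_i\rangle=u_j^T(b_i-Xa_i)-t\,u_j^TYa_i.$$

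For $i\in I$, the two pairs are $r_i$-apart for every $t$, because $u_j\in U(X,I)$. For $i\notin I$, they are $r_i$-apart for large $t$.

It remains to check (3.3). If $u_{j'}^TYu_j=0$, then $j'\in J$ by maximality. Thus $j$ beats $j'$, and $|u_{j'}^Tz(t)|=|u_{j'}^TXu_j|<\lambda$. For every other $j'\ne j$, the ratio $|u_{j'}^Tz(t)|/t$ has a positive limit. Take $t=\lambda\,\nu!\sqrt\nu$, with $\nu\equiv j\pmod{qk}$ large. Then $|u_{j'}^Tz(t)|\in\,]\lambda\,\nu!,\lambda(\nu+1)![$ for all these $j'$ simultaneously. Hence $z(t)\in O_j$. □

To replace the sets $O_j$ by thin tubes we use the following result of Solomon and Weiss [11, Theorem 1.3].

**Theorem 3.1** *In every Euclidean space there is a set $\mathcal D$, whose points have mutual distances at least $1$, with the following property. For each $\gamma>0$ there is $\ell>0$ such that every segment of length $\ell$ has a point at distance less than $\gamma$ from $\mathcal D$.*

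**Lemma 3.3** *Under the assumptions of Lemma 3.2, $\mathcal T$ can be enlarged to a finite admissible family so that the new tubes miss $\{X:\|X\|\le R\}$ and every half-line starting in $Q$ meets one of them.*

**Proof** Apply Lemma 3.2 with $R+1$ in place of $R$, and set $\Sigma=Q\times\{Y:\|Y\|=1\}$.

*Step 1: uniform margins.* There are compact sets $Z_j\subset O_j$ and $\rho>0$ with the following property. For each $(X,Y)\in\Sigma$ and some $j$, the half-line $\{(X+tY)u_j:t\ge0\}$ contains a segment of length $\rho$ whose $\rho$-neighbourhood in $u_j^\perp$ lies in $Z_j$. Indeed, a small closed ball around the point given by Lemma 3.2 ii) serves for all nearby $(X,Y)$, and $\Sigma$ is compact.

By a), Lemma 3.2 i) and compactness, there is $\epsilon\in\,]0,1[$ such that, for $z\in Z_j$ and $z'\in Z_{j'}$:

- $p_i$ and $p_{i'}$ are $(r_i+r_{i'}+\epsilon)$-apart if $i\ne i'$;
- $p_i$ and $(u_j,z)$ are $(r_i+2\epsilon)$-apart;
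- $(u_j,z)$ and $(u_{j'},z')$ are $2\epsilon$-apart if $j\ne j'$.

Take $\mu$ from Lemma 3.1. Choose $M\ge1$ so large that the set $\{a:|a^Ty|\le|y|/M\}$ has measure less than $\mu/m$ for $y\ne0$.

*Step 2: thinning.* Apply Theorem 3.1 in $\Re^{m-1}$ with $\gamma=1/(3M)$. Choose $r>0$ with $r\le\rho$, $3Mr\ell\le\rho$ and $Mr\le\epsilon$. Place an isometric copy of $3Mr\mathcal D$ in each $u_j^\perp$, and let $P_j$ be the finite set of its points in $Z_j$. Distinct points of $P_j$ have distance at least $3Mr$. By Step 1,

$$\forall(X,Y)\in\Sigma\quad\exists j,\ z\in P_j,\ t\ge0:\quad|(X+tY)u_j-z|<r.\tag{3.4}$$

*Step 3: tilting.* For $\delta>0$ and $z\in P_j$, replace $(u_j,z)$ by the pair $p_{jz}=(a_{jz},b_{jz})$, where

$$a_{jz}=\frac{u_j+\delta z}{\omega_z},\qquad b_{jz}=\frac{z-\delta|z|^2u_j}{\omega_z},\qquad\omega_z=\sqrt{1+\delta^2|z|^2}.$$

For $m=3$ this is the classical passage from parallel lines to rulings of nested hyperboloids (see [9]). For distinct $z,z'\in P_j$, direct calculation gives

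$$|\langle p_{jz},p_{jz'}\rangle|=\frac{\delta|z-z'|^2}{\omega_z\omega_{z'}},\qquad|a_{jz}\wedge a_{jz'}|\le\frac{\delta|z-z'|}{\omega_{z'}}.$$

Thus these pairs are $2Mr$-apart as soon as $\omega_z<3/2$.

As $\delta\to0$, $p_{jz}$ tends to $(u_j,z)$. For small $\delta$, the new pairs therefore retain the strict inequalities of Step 1 and satisfy $|b_{jz}|>R+1$. Since $\Sigma$ is compact, they also satisfy (3.4), with $(a_{jz},b_{jz})$ in place of $(u_j,z)$. Fix such a $\delta$. A further arbitrarily small perturbation of the new pairs preserves all these conditions and ensures b) for old and new pairs together.

Add the tubes $T(p_{jz},r)$ to $\mathcal T$. They meet every half-line starting in $Q$. They miss the ball of radius $R$, since $r<1$.

*Step 4: admissibility.* Now let $i$ range over the enlarged family. Set $\hat r_i=r_i+\epsilon$ for an old tube and $\hat r_i=Mr$ for a new one. Since $r\le Mr\le\epsilon$, the preceding steps show that

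$$p_i\text{ and }p_{i'}\text{ are }(\hat r_i+r_{i'})\text{-apart whenever }i\ne i'.\tag{3.5}$$

This implies a). To prove c), let $|I|\le m$, let $X$ lie outside the tubes indexed by $I$, and set $y_i=Xa_i-b_i$.

Suppose first that $|y_i|\le\hat r_i$ for some $i\in I$. By (3.2) and (3.5), $a_i$ belongs to the open set $U(X,I\setminus\{i\})$. For small $\theta>0$, so does the unit vector

$$a=a_i\cos\theta+\frac{y_i}{|y_i|}\sin\theta.$$

Moreover $|a^Ty_i|=|y_i|\sin\theta>r_i\sin\theta=r_i|a\wedge a_i|$. Hence $a\in U(X,I)$.

Suppose now that $|y_i|>\hat r_i$ for every $i\in I$. By Lemma 3.1, the old tubes in $I$ leave a set of vectors $a$ of measure at least $\mu$. A new tube excludes only vectors with $|a^Ty_i|\le r<|y_i|/M$, which form a set of measure less than $\mu/m$. Since $|I|\le m$, again $U(X,I)\neq\emptyset$. □

**Theorem 3.2** *For every $m\ge2$ there is a countable, locally finite family of pairwise disjoint tubes in $V$ whose union misses the unit ball and meets every half-line.*

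**Proof** Start with the empty family $\mathcal T_0$, which is admissible. Obtain $\mathcal T_k$ from $\mathcal T_{k-1}$ by Lemma 3.3, with $R=k$ and with the compact set

$$Q_k=\{X:\|X\|\le k,\ \operatorname{dist}(X,T)\ge1/k\ \ \forall T\in\mathcal T_{k-1}\},$$

which contains $0$. The tubes of $\bigcup_k\mathcal T_k$ are pairwise disjoint by a). Those added at stage $k$ miss the ball of radius $k$. Hence the family is locally finite, and its union is closed and misses the unit ball. A point outside the union belongs to $Q_k$ for large $k$, so every half-line starting there meets a tube. □

## 4 Sharpness in vector optimization

We now turn the tubes into the set of nonefficient points of a pseudolinear function. By Lemma 2.1, flats of positive codimension $c$ require at least $c+2$ criteria. We will use exactly that number, for an arbitrary cone. Let $s\ge3$ and $c=s-2$.

**Lemma 4.1** *There are linear coordinates $(w,\eta,\tau)\in\Re^c\times\Re\times\Re$ on $\Re^s$ in which*

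$$(0,0,1)\in C\subset\{(w,\eta,\tau):|w|^2\le\eta\tau,\ \eta\ge0,\ \tau\ge0\}.$$

**Proof** The cone $C$ has a compact base in a hyperplane not containing the origin [3, Lemma 3.1], [7]. In this hyperplane take a closed ball which contains the base and has a point $e$ of the base on its boundary. In suitable linear coordinates, the cone over the ball is $\{(w,v,t):|w|^2+v^2\le t^2,\ t\ge0\}$, and $e=(0,1,1)$. Set $\eta=t-v$ and $\tau=t+v$. □

Let $e_1$ be the first basis vector of $\Re^c$, and let $B\subset\Re^c$ be the union of the closed unit balls centred at the points $5je_1$, $j\ge1$. Choose a smooth function $\sigma:\Re^c\to[0,\infty[$ with zero set $B$ and $|\nabla\sigma|\le1/2$. Choose also a smooth function $g:\Re\to\Re$ which vanishes for $\tau\le1/2$ and has positive derivative for $\tau>1/2$. In the coordinates of Lemma 4.1, define

$$\Phi(w,\tau)=\big(w,\ -\sigma(w)^2\tau-g(\tau),\ \tau\big).$$

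**Lemma 4.2** *For $\tau,\tau_1,\tau_2\in[-1,1]$ the following properties hold:*

*i) $\Phi(w_2,\tau_2)-\Phi(w_1,\tau_1)\in C^0$ if and only if $w_1=w_2\in B$ and $\tau_1<\tau_2\le1/2$;*

*ii) $\Phi'(w,\tau)(\dot w,\dot\tau)\in C^0$ if and only if $w\in B$, $\tau\le1/2$, $\dot w=0$ and $\dot\tau>0$.*

**Proof** Under the stated conditions, both vectors are positive multiples of $(0,0,1)$. For the converse, note that the quadratic form $\psi=|w|^2-\eta\tau$ is nonpositive on $C$.

i) Let $\Delta$ denote the difference, and a bar the average, of the values at the two points. We have

$$\Delta(\sigma^2\tau)=\overline{\sigma^2}\,\Delta\tau+2\bar\tau\bar\sigma\,\Delta\sigma,\qquad\overline{\sigma^2}\ge\bar\sigma^2,\qquad2|\Delta\sigma|\le|\Delta w|.$$

Therefore

$$\begin{aligned}\psi(\Delta\Phi)&\ge|\Delta w|^2+\bar\sigma^2(\Delta\tau)^2-\bar\sigma|\Delta w||\Delta\tau|+\Delta g\,\Delta\tau\\&\ge\tfrac12\big(|\Delta w|^2+\bar\sigma^2(\Delta\tau)^2\big)+\Delta g\,\Delta\tau.\end{aligned}$$

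All terms in the last line are nonnegative, so they vanish if $\Delta\Phi\in C^0$. First, $\Delta w=0$. Next, $\Delta\tau>0$, because $\Delta\Phi\neq0$ and $\tau\ge0$ on $C$. Finally $\bar\sigma=0$ and $\Delta g=0$, which give $w_1\in B$ and $\tau_2\le1/2$.

ii) In the same way,

$$\psi\big(\Phi'(w,\tau)(\dot w,\dot\tau)\big)\ge\tfrac12\big(|\dot w|^2+\sigma(w)^2\dot\tau^2\big)+g'(\tau)\dot\tau^2.$$

Membership in $C^0$ forces $\dot w=0$, $\dot\tau>0$, $\sigma(w)=0$ and $g'(\tau)=0$. □

**Theorem 4.1** *Let $s\ge3$, and let $\Pi_j:\Re^n\to\Re^{s-2}$, $j\ge1$, be noninjective affine maps. Assume that the sets $S_j=\{x:|\Pi_jx|\le1\}$ are pairwise disjoint and form a locally finite family. Then there is a smooth $(C^0,C^0)$-pseudolinear function $F:\Re^n\to\Re^s$ whose efficient set is $\Re^n\setminus\bigcup_jS_j$.*

**Proof** Choose a locally finite family of open sets $\Omega_j$, with pairwise disjoint closures, such that

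$$S_j\subset\Omega_j\subset\{x:|\Pi_jx|<2\}.$$

Let $v_j\neq0$ belong to the kernel of the linear part of $\Pi_j$. A partition of unity gives smooth functions $G:\Re^n\to\Re^c$ and $f:\Re^n\to\,]-1/2,1/2[$ with

$$G(x)=\Pi_jx+5je_1,\qquad f(x)=\tfrac14\arctan(v_j^Tx)\qquad\text{for }x\in\Omega_j.$$

Let $\chi:\Re^n\to[0,1]$ be smooth, equal to $1$ near the closed set $\bigcup_jS_j$, and equal to $0$ outside $\bigcup_j\Omega_j$. Set

$$\tau(x)=\chi(x)f(x)+1-\chi(x),\qquad F(x)=\Phi(G(x),\tau(x)).$$

Note that $|\tau(x)|\le1$. If $\tau(x)\le1/2$, then $x$ lies in some $\Omega_j$, and there $G(x)\in B$ is equivalent to $x\in S_j$. Conversely, $\tau=f<1/2$ near $S_j$. Thus the conditions $G(x)\in B$ and $\tau(x)\le1/2$ hold together exactly on $\bigcup_jS_j$, and on this set $G(x)$ determines $j$.

By Lemma 4.2 i), $x\prec y$ holds if and only if

$$x,y\in S_j,\qquad\Pi_jx=\Pi_jy,\qquad v_j^T(y-x)>0\qquad\text{for some }j.\tag{4.1}$$

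By Lemma 4.2 ii) and the chain rule, $K(x)$ is empty outside $\bigcup_jS_j$, while

$$K(x)=\{d:\Pi_j(x+d)=\Pi_jx,\ v_j^Td>0\}\qquad\text{for }x\in S_j.$$

Hence each of the relations $y-x\in K(x)$ and $y-x\in K(y)$ is equivalent to (4.1). This proves (2.1). Since $v_j\in K(x)$ for $x\in S_j$, the efficient set is as claimed. □

We can now prove the main result.

**Theorem 4.2** *Let $n,s\ge3$, let $C\subset\Re^s$ be a closed, convex and pointed cone with nonempty interior, and let $\kappa=\min\{n,(s-1)(s-2)/2\}$. There are a smooth $(C^0,C^0)$-pseudolinear function $F:\Re^n\to\Re^s$ and a linear subspace $H\subset\Re^n$ of codimension $\kappa$ such that:*

*i) the efficient set $E$ of $F$ is nonempty and open;*

*ii) every half-line contained in $E$ has its direction in $H$.*

*In particular, $E$ contains no flat of codimension smaller than $\kappa$.*

**Proof** Set $m=\min\{n,s-1\}\ge2$, and let $V$ be as in Section 3. Since $n\ge3$, we have $n(n-1)/2\ge n$, and therefore $\min\{n,\dim V\}=\kappa$. Choose a linear map $A:\Re^n\to V$ of rank $\kappa$, and set $H=\ker A$.

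Let $T_j=T((a_j,b_j),r_j)$ be the tubes of Theorem 3.2. Embed each $a_j^\perp$ linearly and isometrically in $\Re^{s-2}$, which is possible because $m-1\le s-2$. Define

$$\Pi_jx=\frac{(Ax)a_j-b_j}{r_j}.$$

These affine maps are not injective, because $m-1<n$. The sets $S_j=A^{-1}(T_j)$ are pairwise disjoint and form a locally finite family. Theorem 4.1 gives a function $F$ with

$$E=A^{-1}\Big(V\setminus\bigcup_jT_j\Big).$$

This set is open and contains $0$. If $d\notin H$, then $A$ maps any half-line with direction $d$ onto a half-line of $V$. The latter meets a tube, so the former is not contained in $E$. □

**Remark 4.1** The assumption $n\ge3$ cannot be dropped. For $n\le2$ the flats of Lemma 2.1 have codimension at most one. By Lemma 2.2, every efficient point then lies on an efficient line, whatever the number of criteria.

Combining Theorems 2.1 and 4.2, we obtain the exact range of validity of the dichotomy of [3], and of its weakening to a single line.

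**Corollary 4.1** *Fix $n\ge3$ and a closed, convex and pointed cone $C\subset\Re^s$ with nonempty interior. Consider the $(C^0,C^0)$-pseudolinear functions $F:\Re^n\to\Re^s$ which have an efficient point.*

*i) All of them have efficient set $\Re^n$ if and only if $s\le2$.*

*ii) All of them have a line of efficient points if and only if $n>(s-1)(s-2)/2$.*
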